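# When Is the Bernstein Polynomial Model Nearly Parametric?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which densities on the unit cube are approximated geometrically fast by the Bernstein polynomial model, and at what rate. They are the analytic densities whose leading Taylor coefficients along every face are positive. For these the exact exponent is given in every dimension. In one dimension, nonnegativity of the coefficients leaves the classical rate unchanged exactly when the parameter of the ellipse of analyticity is at least 2. For every other analytic density the error decays at best polynomially. The maximum likelihood estimator has the same dichotomy: either its risk is $1/n$ up to logarithms, or it loses a power of $n$ however the degree is chosen. For positive analytic densities we find the exact asymptotic risk, and show that a suitable degree attains the minimax constant.

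## 1. Introduction

A density on a rectangle can be estimated by fitting a mixture of fixed beta densities. Vitale [1] took the weights from the empirical distribution. Guan [2] estimated them by maximum likelihood, and Wang and Guan [3] extended this method to several variables. Its appeal is that a model of low degree may be so accurate that the estimator behaves almost like a parametric one.

This paper asks for which densities that happens. Smoothness cannot be the whole answer, because the weights must be nonnegative. Consider the densities proportional to $t_1^2+ct_1t_2+t_2^2$, $c>-2$, on the unit square. All are polynomials, and all vanish at one corner only. We shall see that the estimator is nearly parametric if and only if $c\ge0$.

Approximation by polynomials with nonnegative Bernstein coefficients goes back to Lorentz [4], who obtained the order $m^{-s/2}$ at degree $m$ for positive functions of smoothness $s$; see also [5]. The multivariate version in [3] allows a factor $\prod_j t_j^{a_j}(1-t_j)^{b_j}$. Nacu and Peres [6] linked analyticity on subsets of $(0,1)$ to exponentially fast coin simulation, which yields geometric approximation there. Allen and Kirby [7] studied the effect of the sign constraint numerically. We know of no earlier formula for the geometric rate.

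For polynomials on a simplex, Castle, Powers and Reznick [8] characterized *exact* representability with nonnegative coefficients; see also Handelman [9]. Our face condition is modelled on theirs. We show that it governs the approximation of analytic functions and the behaviour of the estimator.

On the statistical side, Ghosal [10] obtained a nearly parametric rate when the true density is itself a Bernstein density. Rousseau [11] obtained Hölder rates for more general beta mixtures. For Gaussian mixtures, Wang and Li [12] recently proved the sharp order $(\log n)^d/n$ for maximum likelihood when the model is correct. Efficient estimators of analytic densities have been of kernel type [13, 14], and the analytic case is mentioned in [3] as deserving study. We obtain the efficient constant for the Bernstein likelihood estimator, although in general none of the fitted models contains the truth.

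Section 2 gives the definitions, Section 3 the results, and Section 4 some examples. Section 5 contains concluding remarks. The proofs are in the Appendices.

## 2. Methodology

### 2.1. Notations

Let $Q=[0,1]^d$. Inequalities between vectors are componentwise, and $|\cdot|$ is the Euclidean norm. A function is *analytic* if it is real analytic in a neighbourhood of $Q$. The letters $c,C$ denote positive constants that may change from line to line.

Put $b_{mi}(t)=\binom mi t^i(1-t)^{m-i}$ and $\beta_{mi}=(m+1)b_{mi}$. Let $L_k$ be the orthonormal Legendre polynomials on $[0,1]$. With vector indices $i,k$, the same symbols denote tensor products. We write $u_k=\int_Q uL_k$.

Let $\Pi_m$ be the space of polynomials of degree at most $m$ in each variable. The *Bernstein coefficients* of an element of $\Pi_m$ are its coordinates in the basis $(b_{mi})$. We use the losses
$$h^2(g,f)=\int(\sqrt g-\sqrt f)^2,\qquad \chi^2(g,f)=\int\frac{(g-f)^2}{f}.$$
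Both $4h^2$ and $\chi^2$ are at least $\|g-f\|_1^2$.

### 2.2. Maximum Approximate Bernstein Likelihood Estimation

The model $\mathcal B_m$, $m\ge1$, is the convex hull of the densities $\beta_{mi}$, $i\in\{0,\dots,m\}^d$. Thus all coordinates have the same degree. These models are nested.

Let $X_1,\dots,X_n$ be a sample from a density $f$, with law $\mathbb P$ and empirical measure $\mathbb P_n$. The estimator $\hat f_m$ is any measurable maximizer of $\mathbb P_n\log g$ over $\mathcal B_m$. Differentiating along segments gives
$$\mathbb P_n(g/\hat f_m)\le1\qquad(g\in\mathcal B_m).\tag{1}$$

We measure approximation in a weak and a strong sense:
$$E_m(f)=\min_{g\in\mathcal B_m}\|g-f\|_1,\qquad R_m(f)=\inf\{r:\ |g-f|\le rf\text{ on }Q\text{ for some }g\in\mathcal B_m\}.$$
Clearly $E_m\le R_m$. The main assumption of [3] is that $R_m(f)=O(m^{-s/2})$ for some $s>0$.

### 2.3. The Rate Exponent

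For $0\le\theta\le1$ let
$$I(\theta)=\tfrac12\{(1+\theta)\log(1+\theta)+(1-\theta)\log(1-\theta)\}=\sum_{l\ge1}\frac{\theta^{2l}}{2l(2l-1)}.$$
For $\theta\in[0,\infty)^d$ put $I(\theta)=\sum_jI(\theta_j)$ if $\theta\in Q$, and $I(\theta)=\infty$ otherwise. For $\kappa>0$ define
$$K_\kappa=\{\theta:I(\theta)\le\kappa\},\qquad \|k\|_\kappa=\min\{s\ge0:k\in sK_\kappa\},\qquad \psi_\kappa(k)=\kappa\|k\|_\kappa .$$
The *rate exponent* of an integrable function $u$ is
$$\kappa(u)=\sup\Big\{\kappa>0:\ \sup_k|u_k|e^{\psi_\kappa(k)}<\infty\Big\}\in[0,\infty],$$
where $\sup\emptyset=0$. It is positive exactly when $u$ agrees almost everywhere with an analytic function (Appendix A).

## 3. Asymptotic Results

A face $F$ of $Q$ is obtained by fixing $t_j=e_j\in\{0,1\}$ for $j$ in a set $J$. The vertices and $Q$ itself count as faces. Put $y_j=|t_j-e_j|$ for $j\in J$, and let $z$ denote the other coordinates. An analytic density has a Taylor expansion along $F$,
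$$f=\sum_{\alpha\in\mathbb N_0^J}a^F_\alpha(z)\,y^\alpha,\qquad S_F=\{\alpha:a_\alpha^F\not\equiv0\}.$$

**Condition (F).** For every face $F$ and every componentwise minimal element $\alpha$ of $S_F$, the function $a_\alpha^F$ is strictly positive on the relative interior of $F$.

For $F=Q$ this says that $f>0$ on $(0,1)^d$. When $d=1$, nothing more is required. The first result turns (F) into a global representation without loss in the rate exponent.

**Lemma 3.1.** *Let $f$ be an analytic density satisfying (F). There are an integer $N$ and a set $\Lambda\subset\{0,\dots,2N\}^d$ such that*
$$f=\sum_{i\in\Lambda}u^{(i)}w_i,\qquad w_i(t)=\prod_{j=1}^dt_j^{i_j}(1-t_j)^{2N-i_j},$$
*where each $u^{(i)}$ is analytic, strictly positive on $Q$, and satisfies $\kappa(u^{(i)})\ge\kappa(f)$.*

**Theorem 3.2.** *Let $f$ be a density on $Q$.*

*(i) If $f$ is analytic and satisfies (F), then*
$$\limsup_{m\to\infty}E_m(f)^{1/m}=\limsup_{m\to\infty}R_m(f)^{1/m}=e^{-\kappa(f)}<1.$$

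*(ii) If $f$ is analytic and violates (F), there are $c,A>0$ such that $E_m(f)\ge cm^{-A}$ for all $m$.*

*(iii) If $f$ has no analytic version, then $\limsup E_m(f)^{1/m}=1$.*

In particular, an analytic density satisfies the assumption of [3] for every $s$ if and only if it satisfies (F).

For $d=1$, let $\rho\in(1,\infty]$ be the supremum of the numbers $r>1$ such that $f$ extends holomorphically to the ellipse $|t|+|1-t|<(r+r^{-1})/2$. Unconstrained polynomials of degree $m$ approximate $f$ at the classical rate $\rho^{-m}$.

**Corollary 3.3.** *Let $f$ be an analytic density on $[0,1]$, positive on $(0,1)$. Then*
$$\limsup_{m\to\infty}E_m(f)^{1/m}=\begin{cases}\rho^{-1},&\rho\ge2,\\ \rho^{-\theta},&1<\rho<2,\end{cases}$$
*where $\theta\in(0,1)$ is the unique solution of $I(\theta)=\theta\log\rho$. The same holds for $R_m(f)$.*

**Remark 1.** As $\rho\downarrow1$, the exponent is asymptotic to $2(\log\rho)^2$, in place of the classical $\log\rho$. The threshold 2 reflects the known growth, like $2^m$, of the condition number of the Legendre–Bernstein change of basis [15]. In $d$ dimensions $K_\kappa$ is the whole cube for $\kappa\ge d\log2$. For small $\kappa$ it is nearly an orthant of a ball, which connects the model with Trefethen's Euclidean degree [16].

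The estimator inherits the dichotomy.

**Theorem 3.4.** *Let $f$ be an analytic density.*

*(i) Suppose that (F) holds, and let $\mu>1/\{2\kappa(f)\}$. For large $n$ and $\mu\log n\le m\le n^2$,*
$$\mathrm E\,h^2(\hat f_m,f)\le C\,m^{d/2}(\log n)^{1+d/2}/n.$$
*In particular, $m=\lceil\mu\log n\rceil$ gives risk $O\{(\log n)^{d+1}/n\}$.*

*(ii) If (F) fails, there is $\varepsilon>0$ such that, with probability tending to one,*
$$\inf_{m\ge1}\|\hat f_m-f\|_1^2\ge n^{-1+\varepsilon}.$$

Part (ii) covers every rule for choosing $m$, including rules that use both the data and $f$.

For $\kappa,B>0$ and $0<\delta<1$, let $\mathcal A=\mathcal A(\kappa,B,\delta)$ be the class of densities with
$$f\ge\delta,\qquad |f_k|\le Be^{-\psi_\kappa(k)}\quad(k\ne0).$$
An analytic density that is positive on $Q$ belongs to such a class for each $\kappa<\kappa(f)$.

**Theorem 3.5.** *(i) If $m/\log n\to\mu\in(1/(2\kappa),\infty)$, then, uniformly over $f\in\mathcal A$,*
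$$\mathrm E\,\chi^2(\hat f_m,f)\sim\operatorname{vol}(K_{1/(2\mu)})\,\frac{m^d}{n}.$$

*(ii) With the infimum taken over all estimators,*
$$\inf_{\tilde f}\sup_{f\in\mathcal A}\mathrm E\,\chi^2(\tilde f,f)\sim\frac{\operatorname{vol}(K_\kappa)}{(2\kappa)^d}\,\frac{(\log n)^d}{n}.$$
*This value is attained asymptotically by $\hat f_m$ for a deterministic sequence $m\sim(\log n)/(2\kappa)$.*

**Remark 2.** For $d=1$ the coefficient condition is the usual one, $|f_k|\le B\rho^{-k}$, and the minimax risk is asymptotic to $\log n/(2n\log\rho)$. When $\rho<2$, the sign constraint raises the required degree by the factor $1/\theta$. It also leaves only a fraction $\theta$ of the parameters effectively free. The two effects cancel exactly.

## 4. Examples

**(i) A truncated Cauchy density.** Let $f(t)\propto\{1+100(t-\frac12)^2\}^{-1}$. Here $\rho=(1+\sqrt{26})/5$ and $\theta\approx0.387$. Unconstrained polynomials converge like $1.22^{-m}$, and the Bernstein model like $1.08^{-m}$. The degree $(\log n)/\{2\kappa(f)\}$ is about $6.5\log n$, and the risk just above it is about $2.5(\log n)/n$.

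**(ii) Entire densities.** The four densities simulated in [3], restricted to the square, satisfy (F) and have $\kappa(f)=\infty$. So does $f\propto1-\exp(-t_1^2-t_2^2)$, which the sufficient condition of [3] does not cover.

**(iii) One boundary zero.** For $f\propto t_1^2+ct_1t_2+t_2^2$, $c>-2$, the exponent $(1,1)$ is minimal at the origin whenever $c\ne0$. Hence (F) holds exactly when $c\ge0$. The density $f\propto t_1+(t_2-\frac12)^2$ violates (F) on the edge $t_1=0$.

**(iv) Relative approximation of a fixed order is insufficient.** Let
$$f\propto t_1^2+t_2^2+t_1t_2(t_3-\tfrac12)^2 .$$
Replacing $(t_3-\frac12)^2$ by its classical Bernstein polynomial changes that factor by at most $1/(4m)$. Therefore $R_m(f)=O(m^{-1})$, and the assumption of [3] holds. But (F) fails on the edge $t_1=t_2=0$. By Theorem 3.4(ii), the bound $\mathrm E\chi^2\le(\log n)/n$ stated in [3] does not hold under that assumption alone. Our proofs do not use that bound.

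## 5. Concluding Remarks

For an analytic density, the signs of finitely many Taylor coefficient functions decide whether the Bernstein model is nearly parametric. When it is, the convex bodies $K_\kappa$ give the approximation rate. For positive densities they also give the exact risk.

We have not determined the risk constant in the presence of boundary zeros, or the best power of $n$ when (F) fails. Theorem 3.4(ii) concerns a common degree, and very unequal degrees would need a further argument. The efficient degree in Theorem 3.5 depends on $\kappa$. Under (F), the choice $m=\lceil\log^2n\rceil$ is nearly parametric without this knowledge.

## References

1. Vitale RA. A Bernstein polynomial approach to density function estimation. In: *Statistical Inference and Related Topics*, Vol. 2. Academic Press; 1975. p. 87–99.
2. Guan Z. Efficient and robust density estimation using Bernstein type polynomials. *J Nonparametr Stat*. 2016;28:250–271.
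3. Wang T, Guan Z. Bernstein polynomial model for nonparametric multivariate density. *Statistics*. 2019. arXiv:1901.07515.
4. Lorentz GG. The degree of approximation by polynomials with positive coefficients. *Math Ann*. 1963;151:239–251.
5. Holtz O, Nazarov F, Peres Y. New coins from old, smoothly. *Constr Approx*. 2011;33:331–363.
6. Nacu Ş, Peres Y. Fast simulation of new coins from old. *Ann Appl Probab*. 2005;15:93–115.
7. Allen L, Kirby RC. Bounds-constrained polynomial approximation using the Bernstein basis. arXiv:2104.11819.
8. Castle M, Powers V, Reznick B. Pólya's theorem with zeros. *J Symbolic Comput*. 2011;46:1039–1048.
9. Handelman D. Deciding eventual positivity of polynomials. *Ergodic Theory Dynam Systems*. 1986;6:57–79.
10. Ghosal S. Convergence rates for density estimation with Bernstein polynomials. *Ann Statist*. 2001;29:1264–1280.
11. Rousseau J. Rates of convergence for the posterior distributions of mixtures of Betas and adaptive nonparametric estimation of the density. *Ann Statist*. 2010;38:146–180.
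12. Wang X, Li Z. Sharp Hellinger risk of the multivariate Gaussian NPMLE. arXiv:2611.31728.
13. Golubev GK, Levit BY. Asymptotically efficient estimation for analytic distributions. *Math Methods Statist*. 1996;5:357–368.
14. Stepanova N. On estimation of analytic density functions in $L_p$. *Math Methods Statist*. 2013;22:114–136.
15. Farouki RT. Legendre–Bernstein basis transformations. *J Comput Appl Math*. 2000;119:145–160.
16. Trefethen LN. Multivariate polynomial approximation in the hypercube. *Proc Amer Math Soc*. 2017;145:4837–4844.
17. Szegő G. *Orthogonal Polynomials*. 4th ed. American Mathematical Society; 1975.
18. Derriennic MM. Sur l'approximation de fonctions intégrables sur $[0,1]$ par des polynômes de Bernstein modifiés. *J Approx Theory*. 1981;31:325–343.
19. Wong WH, Shen X. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann Statist*. 1995;23:339–362.
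20. Gill RD, Levit BY. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*. 1995;1:59–79.

## Appendix A. Mathematical Preparation

The set $K_\kappa$ is compact and convex, is closed under decreasing coordinates within the orthant, and contains a neighbourhood of $0$ in the orthant. Hence $\psi_\kappa$ is subadditive, nondecreasing in each coordinate, and comparable to $|k|$.

The power series of $I$ gives
$$I(\theta)\ge|\theta|^2/2,\qquad I(s\theta)\le s^2I(\theta)\quad(0<s\le1).\tag{2}$$
Consequently, for $\kappa<\kappa'$,
$$\sqrt{\kappa/\kappa'}\,K_{\kappa'}\subset K_\kappa\subset K_{\kappa'},\qquad\psi_\kappa\le\sqrt{\kappa/\kappa'}\,\psi_{\kappa'}.\tag{3}$$
Thus $\operatorname{vol}(K_\kappa)$ is continuous in $\kappa$, and $\psi_{\kappa'}(k)-\psi_\kappa(k)\ge c|k|$. In particular, polynomial factors in $|k|$ do not affect the definition of $\kappa(u)$. We also have
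$$mI(k/m)\le\frac{\|k\|_\kappa}{m}\psi_\kappa(k)\ \text{ if }\|k\|_\kappa\le m,\qquad mI(k/m)\ge\psi_\kappa(k)\ \text{ if }\|k\|_\kappa>m.\tag{4}$$
The first inequality follows directly from (2). For the second, take $m<s<\|k\|_\kappa$, note that $\kappa<I(k/s)\le(m/s)I(k/m)$, and let $s\uparrow\|k\|_\kappa$.

We use the classical fact that analyticity is equivalent to geometric decay of the Legendre coefficients. For $d=1$, more precisely, $\limsup|f_k|^{1/k}=1/\rho$ [17, Theorem 9.1.1]. The tensor version follows by Cauchy's formula on a product of ellipses. By (3), geometric decay is equivalent to $\kappa(u)>0$.

In one variable $\|L_k\|_\infty=\sqrt{2k+1}$. By Markov's inequality for polynomials, each fixed derivative of $L_k$ is bounded by a polynomial in $|k|$. Hence Legendre series of analytic functions converge geometrically together with each derivative. Expanding in Legendre polynomials also gives, for fixed $\gamma$,
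$$\|\partial^\gamma q\|_\infty\le Cm^C\|q\|_1\qquad(q\in\Pi_m).\tag{5}$$

**Lemma A.1.** *(i) For $g\in\mathcal B_m$ and all $k$, $|g_k|\le(4m)^de^{-mI(k/m)}$.*

*(ii) For $k\in\{0,\dots,m\}^d$, the Bernstein coefficients of $L_k$ are $\lambda_{mk}^{-1}\int\beta_{mi}L_k$, where*
$$\lambda_{mk}=\prod_{j=1}^d\prod_{l=1}^{k_j}\frac{m+1-l}{m+1+l}.$$
*Their absolute values are at most $(4m)^de^{mI(k/m)}$.*

*Proof.* If some $k_j>m$, then $g_k=0$. Otherwise put $\ell_i=\int\beta_{mi}L_k$. Derriennic's eigenvalue formula [18], tensorized, states that
$$\sum_i\ell_ib_{mi}=\lambda_{mk}L_k .$$
Integrating against $L_k$ gives $\sum_i\ell_i^2=(m+1)^d\lambda_{mk}$.

In one variable,
$$\lambda_{mk}=\frac{m+1}{m+k+1}\binom{2m}{m-k}\Big/\binom{2m}m,\qquad\frac1{2m+1}\le4^{-m}\binom{2m}{m-k}e^{2mI(k/m)}\le1,$$
the latter by the usual entropy bounds for binomial coefficients. So in $d$ variables $\lambda_{mk}e^{2mI(k/m)}$ lies between $(6m)^{-d}$ and $(6m)^d$. Both bounds now follow from $|\ell_i|\le(2m)^{d/2}\lambda_{mk}^{1/2}$, since $g_k$ is an average of the $\ell_i$. ∎

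**Lemma A.2.** *Let $u\ge\delta>0$ be continuous with $|u_k|\le Be^{-\psi_\kappa(k)}$ for $k\ne0$, and let $0<\kappa'<\kappa$. For $m\ge m_0(d,B,\delta,\kappa,\kappa')$ there is $U\in\Pi_m$ whose Bernstein coefficients are at least $\delta/2$, such that $\int U=\int u$ and $\|U-u\|_\infty\le e^{-\kappa'm}$.*

*Proof.* Fix $s\in(\kappa'/\kappa,1)$ and put $U=\sum_{\|k\|_\kappa\le sm}u_kL_k$. This polynomial lies in $\Pi_m$, has the same integral as $u$, and satisfies $\|U-u\|_\infty\le Cm^Ce^{-s\kappa m}$.

By Lemma A.1(ii) and (4), the terms with $|k|>m^{1/4}$ contribute at most
$$B(4m)^d\sum_{|k|>m^{1/4}}e^{-(1-s)\psi_\kappa(k)}=o(1)$$
to each Bernstein coefficient. For $|k|\le m^{1/4}$ we have $\lambda_{mk}^{-1}=1+O(m^{-1/2})$, and $\lambda_{m0}=1$. The series $\sum_{k\neq0}|u_k|\|L_k\|_\infty$ has a convergent majorant depending only on $d,B,\kappa$. So the $i$th coefficient of $U$ is $\int\beta_{mi}u+o(1)\ge\delta+o(1)$, uniformly in $i$ and $u$. ∎

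**Lemma A.3.** *Let $T$ be linear. Suppose that, for a fixed $r$, $TL_k$ is a polynomial of degree at most $k_j+r$ in each $t_j$, and that $\|TL_k\|_\infty\le C(1+|k|)^C$. For analytic $u$, the function $Tu=\sum_ku_kTL_k$ satisfies $\kappa(Tu)\ge\kappa(u)$.*

*Proof.* Let $\kappa<\kappa'<\kappa(u)$. Only indices with $k_j+r\ge l_j$ for all $j$ contribute to $(Tu)_l$. For these, $\psi_\kappa(k)\ge\psi_\kappa(l)-C$. Therefore
$$|(Tu)_l|\le Ce^{-\psi_\kappa(l)}\sum_k(1+|k|)^Ce^{\psi_\kappa(k)-\psi_{\kappa'}(k)},$$
and the sum is finite by (3). ∎

The lemma applies in particular to multiplication by a fixed polynomial.

**Lemma A.4.** *Let $g\in\Pi_m$ have nonnegative Bernstein coefficients. If $|\xi_j|<\tau_j:=\min(x_j,1-x_j)$ for all $j$, then*
$$g(x-\xi)g(x+\xi)\ge g(x)^2\prod_j(1-\xi_j^2/\tau_j^2)^m .$$

*Proof.* For $g=b_{mi}$, the ratio $g(x-\xi)g(x+\xi)/g(x)^2$ equals
$$\prod_j(1-\xi_j^2/x_j^2)^{i_j}\{1-\xi_j^2/(1-x_j)^2\}^{m-i_j},$$
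which gives the bound. The Cauchy–Schwarz inequality extends it to nonnegative combinations. ∎

The second part of the next lemma is a standard likelihood ratio argument; compare [19].

**Lemma A.5.** *Let $n\ge4$ and $m\le n^2$, and put $H=m^{d/2}(\log n)^{1+d/2}$. The following hold with $C$ depending only on $d$.*

*(i) There is an $n^{-2}$-net $\mathcal N\subset\mathcal B_m$ for the supremum norm with $\log\#\mathcal N\le CH$.*

*(ii) If some $g_0\in\mathcal B_m$ satisfies $|g_0-f|\le n^{-1/2}f$, then $h^2(\hat f_m,f)\le CH/n$ with probability at least $1-Cn^{-2}$.*

*Proof.* (i) By Lemma A.1(i) and (2), the Legendre terms of $g\in\mathcal B_m$ with $|k|^2>Cm\log n$ have total supremum norm at most $n^{-2}/4$. There remain $O\{(m\log n)^{d/2}\}$ coefficients, each bounded by $(4m)^d$. Round them to multiples of a sufficiently high power of $1/n$, and take one density from each nonempty cell.

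(ii) We have $\int f^2/g_0=1+\int(f-g_0)^2/g_0\le1+2/n$. By Markov's inequality, $\prod_l(g_0/f)(X_l)\ge n^{-2}$ except with probability at most $e^2n^{-2}$.

For $g\in\mathcal N$ put $\bar g=g+n^{-2}$. Then $\int\sqrt{f\bar g}\le1-h^2(g,f)/2+1/n$. By a union bound, except with probability at most $en^{-2}$,
$$\prod_l\sqrt{(\bar g/f)(X_l)}\le n^2\,\#\mathcal N\,e^{-nh^2(g,f)/2}\qquad\text{for all }g\in\mathcal N.$$
Take $g$ within $n^{-2}$ of $\hat f_m$. Then $\bar g\ge\hat f_m$, and $\hat f_m$ has likelihood at least that of $g_0$, so the left side is at least $1/n$. Hence $h^2(g,f)\le CH/n$. Finally, $h^2(g,\hat f_m)\le n^{-2}$. ∎

## Appendix B. Proof of Lemma 3.1

By Dickson's lemma, each $S_F$ has finitely many minimal elements. Choose $N\ge1$ at least as large as all their entries, for all faces.

**Step 1: a representation with signs.** In one variable, every smooth $\varphi$ can be written as
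$$\varphi=\sum_{i=0}^{2N}(T_i\varphi)\,t^i(1-t)^{2N-i},$$
with $T_i\varphi$ constant for $i\ne N$. Indeed, matching derivatives of order less than $N$ at $0$ is a triangular system. It determines $T_i\varphi$, $i<N$, as a linear combination of $\varphi(0),\dots,\varphi^{(i)}(0)$. Likewise $T_i\varphi$, $i>N$, is a combination of the derivatives at $1$ of order at most $2N-i$. The remainder is divisible by $t^N(1-t)^N$, and the quotient is $T_N\varphi$.

These operators do not raise degrees of polynomials. By Taylor's theorem, $\|T_i\varphi\|_\infty\le C\max_{r\le N}\|\varphi^{(r)}\|_\infty$. Their tensor products therefore act termwise on the Legendre series of $f$ and satisfy Lemma A.3. We obtain
$$f=\sum_{i\in\Lambda}v^{(i)}w_i,\qquad\kappa(v^{(i)})\ge\kappa(f),\tag{6}$$
where $v^{(i)}=(T_{i_1}\otimes\cdots\otimes T_{i_d})f$ and $\Lambda=\{i:v^{(i)}\not\equiv0\}$.

**Step 2: the leading exponents agree.** Fix a face $F$ with fixed coordinates $J$. Write $w_i=y^{\alpha(i)}\tilde w_i$, where the polynomial $\tilde w_i$ is positive on the relative interior of $F$. We claim that $S_F$ and $\{\alpha(i):i\in\Lambda\}$ have the same minimal elements.

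By (6), every element of $S_F$ dominates some $\alpha(i)$. It remains to show that every $\alpha(i)$, $i\in\Lambda$, dominates an element of $S_F$.

Let $J'=\{j\in J:\alpha_j(i)<N\}$, and let $G\supset F$ be the face that fixes only the coordinates in $J'$. Applying the factors $T_{i_j}$, $j\in J'$, to $f$ gives a linear combination of the functions $a_\gamma^G$ with $\gamma\le\alpha(i)|_{J'}$. Since $v^{(i)}\not\equiv0$, one such $a^G_\gamma$ is not identically zero.

By analyticity, this function has a nonzero Taylor coefficient along $F$. Thus $\gamma$ extends to an element of $S_F$, which dominates a minimal element $\gamma'$ of $S_F$. On $J'$ we have $\gamma'_j\le\gamma_j\le\alpha_j(i)$. On $J\setminus J'$ we have $\gamma'_j\le N\le\alpha_j(i)$. This proves the claim.

**Step 3: positivity at one point.** Let $x\in Q$, and let $F$ be the face containing $x$ in its relative interior. For any representation of the form (6) with the same $\Lambda$, and any minimal exponent $\alpha$, Step 2 and (F) give
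$$\sum_{i:\alpha(i)=\alpha}v^{(i)}(x)\tilde w_i(x)=a_\alpha^F(x)>0.\tag{7}$$

For each minimal exponent choose one index in $\Lambda$ having that exponent, and call it a representative. For every other $i\in\Lambda$, choose a representative $r$ with $\alpha(r)\le\alpha(i)$. The identity
$$\tilde w_rw_i=y^{\alpha(i)-\alpha(r)}\tilde w_iw_r$$
allows us to add a constant multiple of $\tilde w_r$ to $v^{(i)}$ and subtract a polynomial from $v^{(r)}$, preserving (6). Do this so that $v^{(i)}(x)=\eta>0$ for every nonrepresentative $i$. If $\eta$ is small, (7) makes the coefficients of all representatives positive at $x$ as well.

**Step 4: gluing.** By compactness there are finitely many representations $(v^{(i)}_\nu)_{i\in\Lambda}$ of the form (6), and a relatively open cover $(O_\nu)$ of $Q$, such that all $v_\nu^{(i)}$ are positive on $O_\nu$. For a subordinate continuous partition of unity $(p_\nu)$, each $\sum_\nu p_\nu v_\nu^{(i)}$ is positive on $Q$.

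Replace the $p_\nu$ by uniformly close polynomials whose sum is exactly one. The resulting functions $u^{(i)}=\sum_\nu p_\nu v^{(i)}_\nu$ remain positive and still represent $f$. By Lemma A.3, $\kappa(u^{(i)})\ge\kappa(f)$. ∎

## Appendix C. Proofs of Theorem 3.2 and Corollary 3.3

**A lower bound for every density.** Suppose that $E_m(f)\le Ce^{-\kappa m}$ for all $m$. Given $k$ with $\|k\|_\kappa>1$, take the integer $m$ with $\|k\|_\kappa-1\le m<\|k\|_\kappa$. Lemma A.1(i) and (4) give
$$|f_k|\le\|L_k\|_\infty E_m(f)+(4m)^de^{-mI(k/m)}\le C(1+|k|)^de^{-\psi_\kappa(k)} .$$
Thus $\kappa(f)\ge\kappa$. It follows that $\limsup E_m(f)^{1/m}\ge e^{-\kappa(f)}$ for every density. Since $E_m\le2$, this proves (iii).

**Part (i).** Let $0<\kappa'<\kappa(f)$. In the representation of Lemma 3.1, replace each $u^{(i)}$ by its approximant of degree $m-2N$ from Lemma A.2. The result $G\in\Pi_m$ has nonnegative Bernstein coefficients. Since the $u^{(i)}$ are bounded below,
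$$|G-f|\le Ce^{-\kappa'm}\sum_{i\in\Lambda}w_i\le Ce^{-\kappa'm}f .$$
Dividing $G$ by its integral gives $R_m(f)=O(e^{-\kappa'm})$. Together with the lower bound and $E_m\le R_m$, this proves (i).

**Part (ii).** There are a face $F$, a minimal $\alpha\in S_F$, and a point $z_0$ in the relative interior of $F$ such that $a:=a^F_\alpha$ satisfies $a(z_0)\le0$. For smooth $\varphi$, let $D_m\varphi(z)$ be the Taylor coefficient of $v^\alpha$ in
$$\varphi(y,z)\prod_{j\in J}(1+v_j)^m,\qquad y_j=\frac{v_j}{1+v_j}.$$
This is a linear combination of the Taylor coefficients of $\varphi$ along $F$ with indices $\gamma\le\alpha$. The multipliers are polynomials in $m$, and the multiplier for $\gamma=\alpha$ is one. By minimality, $D_mf=a$.

The substitution turns $(1+v_j)^my_j^i(1-y_j)^{m-i}$ into $v_j^i$. So for $g\in\mathcal B_m$, the polynomial $p=D_mg$ has nonnegative Bernstein coefficients of degree $m$ in $z$. Apply (5) to the difference between $g$ and the orthogonal projection of $f$ on $\Pi_m$. This gives
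$$\Delta:=\sup_F|p-a|\le Cm^C(\|g-f\|_1+e^{-cm}).\tag{8}$$

If $a(z_0)<0$, then $\Delta\ge|a(z_0)|$. If $a(z_0)=0$, then $F$ is not a vertex, because $a\not\equiv0$. By analyticity there are a direction $\xi$ and an integer $r\ge1$ with $|a(z_0+s\xi)|\asymp s^r$ as $s\downarrow0$. Take $s=c_0m^{-1/2}$ with $c_0$ small. Lemma A.4 yields
$$\Delta(Cs^r+\Delta)\ge p(z_0)p(z_0+2s\xi)\ge\tfrac12p(z_0+s\xi)^2\ge\tfrac12(cs^r-\Delta)_+^2 .$$
Hence $\Delta\ge cm^{-r/2}$.

In either case (8) gives $E_m(f)\ge cm^{-A}$ for large $m$. Since $E_m$ is nonincreasing, the bound holds for all $m$ after reducing $c$. ∎

**Proof of Corollary 3.3.** Write $K_\kappa=[0,\theta_\kappa]$, so that $\psi_\kappa(k)=k\kappa/\theta_\kappa$. For $\kappa\ge\log2$ we have $\theta_\kappa=1$. For $\kappa<\log2$ we have $I(\theta_\kappa)=\kappa$, and $I(\theta)/\theta$ increases strictly from $0$ to $\log2$ on $(0,1]$. Since $\limsup|f_k|^{1/k}=1/\rho$, the number $\kappa(f)$ solves $\kappa/\theta_\kappa=\log\rho$, and is infinite if $\rho=\infty$. Now apply Theorem 3.2(i). ∎

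## Appendix D. Proof of Theorem 3.4

Under the hypotheses of (i), Theorem 3.2 gives $R_m(f)<n^{-1/2}$ for large $n$. Lemma A.5(ii) and $h^2\le2$ prove the assertion.

For (ii), let $A$ be as in Theorem 3.2(ii). Put
$$\gamma=\frac1{2(d+4)},\qquad m_*=\lfloor n^{2(1-\gamma)/d}\rfloor,\qquad a=\min\Big(\frac1{4A},\frac1d\Big).$$
For $m<n^a$ we have deterministically $\|\hat f_m-f\|_1\ge cn^{-1/4}$. We show that larger degrees overfit.

**Step 1: overshoot at the observations.** Choose nondegenerate closed cubes $Q_1\subset\operatorname{int}Q_2$ and $Q_2\subset(0,1)^d$, with $f>0$ on $Q_2$. Define
$$\phi_g=1_{Q_2}\Big\{\frac1f-\frac1{\max(f,g)}\Big\}.$$
Then $0\le\phi_g\le C\min(1,|g-f|)$ and $|\phi_g-\phi_{g'}|\le C|g-g'|$.

Let $n^a\le m\le m_*$ and $V=m^{d/2}$. For $i/m\in Q_1$ put $Y_i=\mathbb P_n(1_{Q_2}\beta_{mi}/f)$. Let $W_m$ be the average of $(Y_i-1)_+$ over these indices, whose number is comparable to $m^d$. Stirling's formula gives, uniformly over them,
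$$\sup\beta_{mi}\le CV,\qquad\int\beta_{mi}^2\ge cV,\qquad\int_{Q\setminus Q_2}\beta_{mi}\le Ce^{-cm}.$$
Thus $\mathrm EY_i=1-O(e^{-cm})$ and $\operatorname{var}Y_i\asymp V/n$. Since $V\le n$, the fourth central moment is $O\{(V/n)^2\}$. Hölder's inequality gives $\mathrm E|Y_i-\mathrm EY_i|\ge c\sqrt{V/n}$, and so $\mathrm EW_m\ge c\sqrt{V/n}$.

Because $\sum_i\beta_{mi}=(m+1)^d$, changing one observation changes $W_m$ by at most $C/n$. By the bounded differences inequality, $W_m\ge\mathrm EW_m/2$ except with probability $e^{-cV}$. These probabilities sum to $o(1)$ over the range of $m$.

For $M\ge m$, nestedness and (1) give $\mathbb P_n(\beta_{mi}/\hat f_M)\le1$. Hence $(Y_i-1)_+\le\mathbb P_n(\beta_{mi}\phi_{\hat f_M})$. Averaging over $i$, we find that with probability tending to one,
$$\mathbb P_n\phi_{\hat f_M}\ge c\sqrt{m^{d/2}/n}\qquad\text{for all }n^a\le m\le m_*\text{ and all }M\ge m.\tag{9}$$

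**Step 2: degrees up to $m_*$.** Apply Bernstein's inequality on the nets of Lemma A.5(i), with a union bound over $m\le m_*\le n^2$. With probability tending to one,
$$\mathbb P_n\phi_g\le2\mathbb P\phi_g+Cm^{d/2}(\log n)^{1+d/2}/n\qquad(g\in\mathcal B_m,\ m\le m_*).$$
Since $m^{d/2}/n\le n^{-\gamma}$, the last term is negligible compared with the right side of (9). Therefore
$$\|\hat f_m-f\|_1\ge c\sqrt{m^{d/2}/n}\ge cn^{-1/2+ad/4}\qquad(n^a\le m\le m_*).$$

**Step 3: degrees $M>m_*$.** Use (9) with $m=m_*$, and let $\eta=c_1n^{-\gamma/2}$ with $c_1$ small. We have $\phi_g\le C$ everywhere, and $\phi_g\le C\eta$ where $g<(1+\eta)f$. So at least $\eta n$ observations $X$ lie in $Q_2$ and satisfy $\hat f_M(X)\ge(1+\eta)f(X)$.

By (1) and Chebyshev's inequality for the binomial law, every observation also satisfies
$$\hat f_M(X)\ge n^{-1}\max_i\beta_{Mi}(X)\ge cM^{d/2}/n .$$

Around each selected observation take the cube $O_X$ of half-side $c_2\eta M^{-1/2}$, with $c_2$ small. By Lemma A.4 and the arithmetic–geometric mean inequality, the average of $\hat f_M$ on $O_X$ is at least $(1-\eta/8)\hat f_M(X)$. Since $f$ is Lipschitz and bounded below on $Q_2$, we have $f\le(1+\eta/4)f(X)$ on $O_X$. Hence
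$$\int_{O_X}(\hat f_M-f)\ge\frac\eta4\operatorname{vol}(O_X)\,\hat f_M(X)\ge\frac{c\eta^{d+1}}n .$$

With probability tending to one, every cell of a grid of mesh $m_*^{-1/2}$ contains at most $Cn^\gamma$ observations. On this event no point belongs to more than $C'n^\gamma$ of the cubes $O_X$, whatever the value of $M>m_*$. Summing over the selected observations gives
$$\|\hat f_M-f\|_1\ge c\eta^{d+2}n^{-\gamma}\ge cn^{-1/4}.$$

The three ranges of degrees together prove (ii) for any $0<\varepsilon<ad/2$. ∎

## Appendix E. Proof of Theorem 3.5

**Part (i).** Fix $0<\kappa_-<1/(2\mu)<\kappa_+<\kappa$. For some $\varepsilon\in(0,1/4)$ and all large $n$,
$$e^{-\kappa_+m}\le n^{-1/2-2\varepsilon},\qquad e^{\kappa_-m}\le n^{1/2-2\varepsilon}.$$
We write $\tilde O$ for a bound up to a power of $\log n$. All bounds are uniform over $\mathcal A$, on which $\delta\le f\le C$.

Use the inner product $\langle p,q\rangle=\int pq/f$ and its norm $\|\cdot\|$. Since $m=O(\log n)$, this norm, the $L^1$ and supremum norms, and the largest absolute Legendre coefficient are equivalent on $\Pi_m$ up to factors $\tilde O(1)$.

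Let $\Pi_m^0=\{q\in\Pi_m:\int q=0\}$. Define $Z\in\Pi_m^0$ by $\langle Z,q\rangle=\mathbb P_n(q/f)$ for $q\in\Pi_m^0$. Let $Z_\pm$ be its orthogonal projections on
$$V_\pm=\operatorname{span}\{L_k:\ k\ne0,\ k\in mK_{\kappa_\pm}\}.$$
Since $\mathrm E\langle Z,q\rangle^2=\|q\|^2/n$, we have
$$n\mathrm E\|Z_-\|^2=\dim V_-,\qquad n\mathrm E\|Z_+-Z_-\|^2=\dim V_+-\dim V_- .\tag{10}$$
Also $\dim V_\pm\sim m^d\operatorname{vol}(K_{\kappa_\pm})$.

Lemma A.2 provides $g_0\in\mathcal B_m$ with Bernstein coefficients at least $\delta/2$ and $\|g_0-f\|_\infty\le n^{-1/2-2\varepsilon}$. Put $v=\hat f_m-g_0$. By Lemma A.5(ii) and Hoeffding's inequality, outside an event of probability $O(n^{-2})$,
$$\|v\|+\|Z\|+\max_{k,l\in\{0,\dots,m\}^d}\big|(\mathbb P_n-\mathbb P)(L_kL_l/f^2)\big|=\tilde O(n^{-1/2}).\tag{11}$$

Assume (11). By Lemma A.1(ii), the Bernstein coefficients of $Z_-$ are $\tilde O(n^{-2\varepsilon})$, so $g_0+Z_-\in\mathcal B_m$. Put $q=Z_--v$. Apply (1) to $g_0+Z_-=\hat f_m+q$, and use the uniform expansion
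$$1/\hat f_m=1/f-v/f^2+O(n^{-1/2-2\varepsilon}).$$
With (11), this gives
$$0\ge\mathbb P_n(q/\hat f_m)=\langle Z-v,q\rangle+O(n^{-1-\varepsilon}).$$

By Lemma A.1(i), applied to $\hat f_m$ and $g_0$, the polynomial $v$ is within $\tilde O(n^{-1/2-2\varepsilon})$ of $V_+$. The same is then true of $q$, so we may replace $Z$ by $Z_+$ in the last display. Since $Z_+-v=(Z_+-Z_-)+q$, the Cauchy–Schwarz inequality yields
$$\|q\|^2\le\|Z_+-Z_-\|^2+O(n^{-1-\varepsilon}).$$

On the exceptional event, $\|v\|$ and $\|Z\|$ are still $\tilde O(1)$, because $\hat f_m\le(m+1)^d$ and $f\ge\delta$. Therefore
$$n\mathrm E\|\hat f_m-f-Z_-\|^2\le2(\dim V_+-\dim V_-)+o(1).$$
Combine this with (10) by Minkowski's inequality. Divide by $m^d$, let $n\to\infty$, and then let $\kappa_\pm\to1/(2\mu)$. Continuity of the volume proves (i).

**Part (ii).** Apply (i) along a sequence $\mu\downarrow1/(2\kappa)$. A diagonal choice gives degrees $m\sim(\log n)/(2\kappa)$ whose maximal risk is asymptotic to the stated value.

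For the lower bound fix $0<a<1/2$, and let $\Gamma=\{k\ne0:\psi_\kappa(k)\le a\log n\}$. Consider
$$f_\vartheta=1+\sum_{k\in\Gamma}\vartheta_kL_k,\qquad|\vartheta_k|\le Bn^{-a}.$$
These functions tend uniformly to one, and belong to $\mathcal A$ for large $n$.

Give the $\vartheta_k$ independent squared-cosine priors on $[-Bn^{-a},Bn^{-a}]$. Each prior has Fisher information $O(n^{2a})=o(n)$. The sample information for $\vartheta_k$ is $n\int L_k^2/f_\vartheta=n\{1+o(1)\}$.

The van Trees inequality [20] bounds a Bayes quadratic risk below by the reciprocal of the sum of the prior information and the mean sample information. Applied conditionally on the other coordinates, it gives Bayes risk at least $\{1-o(1)\}/n$ for each $\vartheta_k$.

By Bessel's inequality, every estimator $\tilde f$ with finite loss satisfies
$$\chi^2(\tilde f,f_\vartheta)\ge\{1-o(1)\}\sum_{k\in\Gamma}(\tilde f_k-\vartheta_k)^2 .$$
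The minimax risk is therefore at least $\{1-o(1)\}\#\Gamma/n$. Finally, $\#\Gamma\sim\operatorname{vol}(K_\kappa)(a\kappa^{-1}\log n)^d$. Letting $a\uparrow1/2$ completes the proof. ∎
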